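# General Transportability of Soft Interventions: A Short Proof of Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in causal inference is whether the effect of a policy in one population can be computed from studies run in others. Correa and Bareinboim (2020) answered it for soft interventions: their algorithm $\sigma$-TR finds a formula for a conditional effect whenever one exists. Their proof passes through a chain of reductions and then invokes the completeness theory for atomic interventions. In this paper, we give a direct and self-contained proof. When the algorithm fails, we write down two strictly positive families of models that agree on all the data and give opposite signs to one conditional expectation. The verification rests on a single fact about sums of random bits on a connected graph. We also show that the algorithm needs a preprocessing step if some interventions are required to be deterministic, and that with this step the same construction proves completeness.

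## 1 Introduction

Evidence about a policy usually comes from places other than the one where it will be used, and from experiments that tested something else. The theory of *transportability* [2] asks when such evidence determines the policy's effect. Correa and Bareinboim [1] treated the case in which both the experiments and the policy may be soft, that is, randomized and responsive to other variables. Their main result [1, Thm. 3] is that the algorithm $\sigma$-TR succeeds exactly when the effect is transportable.

The hard direction is to turn a failure of the algorithm into a counterexample. The proof in [1] translates the failure into an *s-thicket* and imports a counterexample from Lee, Correa and Bareinboim [7, 8]. It then modifies the models once for each variable summed out, and again to handle conditioning. Kivva et al. [9, 10] observed that the models of [7, 8] are not positive (see also the errata to [7]), and gave positive ones for atomic interventions in a single domain. Their proof for conditional effects [10] builds on the unconditional theorem [9] and has two cases, one with three sub-cases. Karvanen [11] recently gave general tools for extending counterexamples that are already in hand.

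An example shows what a direct argument looks like. Suppose $X_1$ and $X_2$ are each a parent of $Y$ and each confounded with it. We can experiment on either treatment, and want the effect of setting both. Working modulo 2, let $X_i=U_i+1$ for hidden fair bits $U_i$. If some $X_i+U_i$ equals 1, then $Y$ is *jammed* and outputs a fair coin. Otherwise it outputs a noisy copy of a parameter $\theta\in\{0,1\}$. Each experiment leaves one treatment alone, so $Y$ is always jammed and the data do not depend on $\theta$. If both treatments are set, $Y$ escapes jamming with probability $1/4$, and its law depends on $\theta$.

We extend this example to every failure of $\sigma$-TR. Our contributions are the following:

1. **Direct proof.** One explicit construction handles multiple experiments, domain differences, marginalization and conditioning together. It uses no thickets, no calculus rules and no earlier non-identifiability theorem.
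2. **Positive counterexamples.** The models are strictly positive, and they agree whichever policies the experiments use.
3. **Prescribed types.** We characterize transportability when specified interventions must be atomic or deterministic.

Several ingredients are borrowed. Soundness follows Tian and Pearl [3] and [1]. Summing hidden bits along a forest is the hedge construction of Shpitser and Pearl [4]. Keeping a separate coordinate for each obstruction comes from [7]. Letting a variable turn uniform when a local check fires comes from [9], where the second model is then found by a linear-independence argument. Masking a bit by coins on the edges of a connected graph is Chaum's dining-cryptographers protocol [12].

The main new step is to run that protocol on a whole connected component of the query's graph, directed edges included. This replaces the separate arguments that carry a counterexample along paths to the outcome in [1, 5, 6, 8, 10].

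**Preliminaries.** Bold letters denote sets of variables, and variables are discrete. A structural causal model over $\mathbf V$ has equations $V=f_V(\mathbf{Pa}_V,\mathbf U_V)$ with mutually independent exogenous variables. A mechanism may ignore some of its arguments. The diagram $\mathcal G$ has arrows from $\mathbf{Pa}_V$ to $V$, no directed cycle, and a bidirected edge between variables that share an exogenous argument. We write $\mathcal G[\mathbf C]$ for an induced subgraph and $An(\mathbf C)$ for $\mathbf C$ together with its ancestors. The *C-components* of a graph are the connected components of its bidirected part.

An intervention $\sigma_{\mathbf X}$ replaces each $f_X$, $X\in\mathbf X$, by a function of declared arguments $\mathbf{Pa}'_X$ and fresh private noise. A *policy* is a particular choice of these functions. The graph $\mathcal G_{\sigma_{\mathbf X}}$, assumed acyclic, arises by deleting all edges with an arrowhead in $\mathbf X$ and adding arrows from each $\mathbf{Pa}'_X$ to $X$.

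All proofs are in the Appendix.

## 2 Transporting Soft Interventions across Domains

There is a target domain $\pi^*$ and there are source domains $\pi^1,\pi^2,\dots$. Each has a set of discrepancies $\Delta^k\subseteq\mathbf V$, with $\Delta^*=\emptyset$. A *family* assigns to each domain a model with diagram $\mathcal G$, such that $\pi^k$ and $\pi^*$ share $f_V$ and $P(\mathbf U_V)$ whenever $V\notin\Delta^k$. The data are the distributions $P^k(\mathbf V;\sigma_{\mathbf Z})$ for a given list of *experiments* $(k,\sigma_{\mathbf Z})$, where $\mathbf Z$ may be empty and $k$ may be $*$. The query is $P^*(\mathbf y\mid\mathbf w;\sigma_{\mathbf X})$. The sets $\mathbf Y$ and $\mathbf W$ are disjoint, and either may meet $\mathbf X$.

**Definition 1** (Transportability). The query is *transportable* if, for all state spaces and all policies with the declared arguments, any two families with the same positive data give it the same value wherever it is defined.

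This makes two conventions explicit.

- The state spaces and the policy are part of a counterexample. This is also the sense in which [1] argues: its Lemma 4 and its proof of Theorem 2 enlarge state spaces and randomize mechanisms along paths, intervened variables included. For a policy fixed in advance, completeness is false (Section 4).
- Positivity makes the algorithm's divisions legitimate [9]. An atomic experiment, available at all values $\mathbf z$, carries the same information as one that draws $\mathbf Z$ uniformly, and is treated as such.

The algorithm works with *C-factors*,

$$Q[\mathbf C](\mathbf v)=P\big(f_V(\mathbf{pa}_V,\mathbf U_V)=v\text{ for all }V\in\mathbf C\big).$$

We write $Q^k[\mathbf C;\sigma]$ to indicate the domain and the intervention. In particular, $Q^k[\mathbf V;\sigma]=P^k(\mathbf v;\sigma)$.

**Lemma 1** (C-factor rules, after [1, 3]). *Let $\mathbf B\subseteq\mathbf C\subseteq\mathbf V$.*

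*(a) $Q[\mathbf C]$ is unchanged by interventions outside $\mathbf C$, and is the same in $\pi^*$ and $\pi^k$ if $\mathbf C\cap\Delta^k=\emptyset$.*

*(b) If no bidirected edge joins $\mathbf B$ to $\mathbf C\setminus\mathbf B$, then $Q[\mathbf C]=Q[\mathbf B]\,Q[\mathbf C\setminus\mathbf B]$.*

*(c) If no vertex of $\mathbf B$ has a parent in $\mathbf C\setminus\mathbf B$, then $Q[\mathbf B]=\sum_{\mathbf c\setminus\mathbf b}Q[\mathbf C]$.*

*(d) If $\mathbf B$ is a C-component of $\mathcal G[\mathbf C]$ and $C_1,\dots,C_n$ is a topological order of $\mathbf C$, then*

$$Q[\mathbf B]=\prod_{C_i\in\mathbf B}\frac{Q[C_1,\dots,C_i]}{Q[C_1,\dots,C_{i-1}]}$$

*provided the denominators are nonzero. By (c), each term on the right is a marginal of $Q[\mathbf C]$.*

Let $\mathbf D=An(\mathbf Y\cup\mathbf W)$ in $\mathcal G_{\sigma_{\mathbf X}}$. Let $\mathcal H$ be $\mathcal G_{\sigma_{\mathbf X}}[\mathbf D]$ without the arrows leaving $\mathbf W$. Let $\mathbf A$ be the union of the connected components of $\mathcal H$ that meet $\mathbf Y$, where edges of both kinds count and direction is ignored. This is the set $\mathbf A$ of [1], because every vertex of $\mathcal H$ has a directed path in $\mathcal H$ to $\mathbf Y\cup\mathbf W$.

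**Algorithm 1** ($\sigma$-TR [1], with the subroutine IDENTIFY written out).

1. Split $\mathcal G_{\sigma_{\mathbf X}}[\mathbf A]$ into C-components. Each intervened variable forms one by itself, and the policy gives its C-factor.
2. For every other C-component $\mathbf S$, try each experiment $(k,\sigma_{\mathbf Z})$ with $\mathbf S\cap\Delta^k=\mathbf S\cap\mathbf Z=\emptyset$. Let $\mathbf T$ be the C-component of $\mathcal G_{\sigma_{\mathbf Z}}$ containing $\mathbf S$, and compute $Q^k[\mathbf T]$ from the data by (d). Then repeat the following, with $\mathbf T'=An(\mathbf S)$ in $\mathcal G[\mathbf T]$.
   - If $\mathbf T'=\mathbf S$, obtain $Q^*[\mathbf S;\sigma_{\mathbf X}]=Q^k[\mathbf S]$ by (a) and (c), and go to the next component.
   - Otherwise, if $\mathbf T'=\mathbf T$, abandon this experiment.
   - Otherwise, replace $\mathbf T$ by the C-component of $\mathcal G[\mathbf T']$ containing $\mathbf S$, and compute its C-factor by (c) and (d).
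3. If some component has no C-factor, return FAIL. Otherwise multiply the C-factors to get $Q^*[\mathbf A;\sigma_{\mathbf X}]$ by (b), and return

$$\sum_{\mathbf a\setminus(\mathbf y\cup\mathbf w)}Q^*[\mathbf A;\sigma_{\mathbf X}]\Big/\sum_{\mathbf a\setminus\mathbf w}Q^*[\mathbf A;\sigma_{\mathbf X}].\tag{1}$$

**Theorem 1** ($\sigma$-TR completeness [1, Thm. 3]). *The query is transportable if and only if $\sigma$-TR returns an expression. More precisely:*

*(a) A returned expression equals the query whenever both are defined.*

*(b) If $\sigma$-TR fails, there are two families of finite, strictly positive models that agree on every available experiment, whichever policy it uses, and disagree on the query for some policy $\sigma_{\mathbf X}$.*

## 3 A Direct Construction for Non-Transportability

We first record what a failure says about the graph.

**Lemma 2** (Failure). *If $\sigma$-TR fails at the C-component $\mathbf S$, then every experiment $(k,\sigma_{\mathbf Z})$ satisfies one of the following:*

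*(i) $\mathbf S$ meets $\Delta^k$;*

*(ii) $\mathbf S$ meets $\mathbf Z$;*

*(iii) there is a set $\mathbf T$ with $\mathbf S\subset\mathbf T\subseteq\mathbf V\setminus\mathbf Z$ such that $\mathcal G[\mathbf T]$ has one C-component, every vertex of $\mathbf T\setminus\mathbf S$ has a child in $\mathcal G[\mathbf T]$, and $\mathbf T$ meets $\mathbf X$.*

The models are built from one device. From here on, bits are added modulo 2.

**Definition 2** (Parity network). A *parity network* consists of a connected loopless multigraph on a finite set $\mathbf C$, a nonempty set of *roots* $\mathbf R\subseteq\mathbf C$, and a map $c:\mathbf C\setminus\mathbf R\to\mathbf C$ without cycles. Each edge $e$ carries an independent fair bit $r_e$. Given *input* bits $n_V$, the *outputs* are defined recursively by

$$o_V=n_V+\sum_{e\ni V}r_e+\sum_{V':\,c(V')=V}o_{V'}.\tag{2}$$

**Lemma 3** (Parity). *For any fixed inputs:*

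*(a) the outputs of the roots add up to the sum of all inputs;*

*(b) if any one root is left out, the outputs of all other vertices are independent fair bits.*

Suppose $\sigma$-TR fails at $\mathbf S$, and note that $\mathbf S\cap\mathbf X=\emptyset$. We define a family for each $\theta\in\{0,1\}$. One network carries $\theta$ to the outcome, and the others jam it during the experiments.

**Alarm networks.** For each experiment satisfying (iii), fix a set $\mathbf T$ as there. Its network has vertices $\mathbf T$, the bidirected edges of $\mathcal G[\mathbf T]$, and roots $\mathbf S$. Let $c(V)$ be a child of $V$ in $\mathcal G[\mathbf T]$. The input is 1 at one chosen vertex of $\mathbf T\cap\mathbf X$ and 0 elsewhere. Call the outputs $a^{\mathbf T}_V$. A vertex $V\in\mathbf S$ is *jammed* if $a^{\mathbf T}_V=1$ for some $\mathbf T$. Vertices outside $\mathbf S$ are never jammed.

**Message network.** Let $\mathbf K$ be the connected component of $\mathcal H$ containing $\mathbf S$. The network has vertices $\mathbf K$, all edges of $\mathcal H[\mathbf K]$, and roots $\mathbf K\cap(\mathbf Y\cup\mathbf W)$. A non-root $V$ is a proper ancestor of $\mathbf Y\cup\mathbf W$ and lies outside $\mathbf W$, so it has a child $c(V)$ in $\mathcal H[\mathbf K]$. Call the outputs $b_V$. Since $\mathbf S\subseteq\mathbf A$, at least one root lies in $\mathbf Y$.

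**Values.** Different networks use independent bits. A bit on a bidirected edge is exogenous and shared by its two ends. A bit on a directed edge is tossed privately by its tail. The value of a variable $V\in\mathbf V$ is the tuple consisting of

- $a^{\mathbf T}_V$ for each $\mathbf T$ with $V\in\mathbf T\setminus\mathbf S$;
- $r_e$ for each directed edge $e$ of the message network with tail $V$;
- a bit $b_V$.

The value of a variable in $\mathbf W$ contains no bit $r_e$, because no arrow of $\mathcal H$ leaves $\mathbf W$.

**Target domain.** Fix $S_0\in\mathbf S$. Every variable computes its alarm outputs by (2). Each $V\in\mathbf K\setminus\mathbf X$ computes $b_V$ by (2) with input

$$n_V=\eta_V+\theta\cdot 1[V=S_0],$$

where the privately drawn bit $\eta_V$ equals 1 with probability $1/2$ if $V$ is jammed and $1/3$ otherwise. All other variables toss $b_V$ as a fair coin. These mechanisms respect $\mathcal G$, since every edge of $\mathcal H$ with an arrowhead outside $\mathbf X$ is an edge of $\mathcal G$.

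**Source domains.** If $\mathbf S$ meets $\Delta^k$, choose $S_k\in\mathbf S\cap\Delta^k$ and add a further $\theta$ to its message input in $\pi^k$. In all other respects $\pi^k$ equals $\pi^*$.

**Policy.** Under $\sigma_{\mathbf X}$, each $X\in\mathbf X$ sets its alarm bits to 0 and tosses the bits of its outgoing message edges. If $X\in\mathbf K$, it computes $b_X$ by (2) with input 0, which needs only $\mathbf{Pa}'_X$ and its own tosses. Otherwise it sets $b_X=0$. The policy does not depend on $\theta$.

For instance, take the graph

$$Y\leftarrow X\rightarrow W,\qquad X\leftrightarrow W,\tag{3}$$

with observational data from $\pi^*$ and the query $P^*(y\mid w;\sigma_X)$, where $\mathbf{Pa}'_X=\emptyset$. The algorithm fails at $\mathbf S=\{W\}$ with $\mathbf T=\{X,W\}$. In the data, $W$ is always jammed. Under the policy it is jammed half the time, and $b_Y+b_W=\theta+\eta_Y+\eta_W$. The mean of $(-1)^{b_Y}$ given $b_W=0$ is then $(-1)^\theta/18$. Appendix B does the same computation in general.

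## 4 Interventions of a Prescribed Type

The verdict of $\sigma$-TR depends on an intervention only through its graph. If the intervention is known to be deterministic, more queries can be transportable. In graph (3), the atomic intervention $do(x)$ makes $Y$ and $W$ independent. Hence $P^*(y\mid w;do(x))=P^*(y\mid x)$, although $\sigma$-TR fails. So [1, Thm. 3] cannot be read as a statement about each fixed policy, or each fixed type of policy.

The remedy is to condition also on what $\mathbf W$ already determines. Let $\mathbf X_d\subseteq\mathbf X$ be the variables whose policies must be deterministic. These are the atomic and conditional interventions of [1], the atomic ones having no arguments. Let $\mathbf W^+$ be the smallest superset of $\mathbf W$ that contains every $X\in\mathbf X_d$ with $\mathbf{Pa}'_X\subseteq\mathbf W^+$.

**Theorem 2** (Prescribed types). *Restrict Definition 1 to target policies that are deterministic on $\mathbf X_d$. Then the query is transportable if and only if $\mathbf Y\subseteq\mathbf W^+$ or $\sigma$-TR succeeds with outcome $\mathbf Y\setminus\mathbf W^+$ and conditioning set $\mathbf W^+$.*

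The case $\mathbf X_d=\mathbf X$ with no arguments covers the atomic problems of [8, 10], with positive models.

## 5 Conclusions

We proved the completeness of $\sigma$-TR (Thm. 1) from one pair of explicit families and one parity fact (Lemma 3). The parameter separating the families can be moved to any vertex of the failing C-component, and every experiment has a vertex that absorbs it. Under the target policy, it reaches the outcome with positive probability. The same construction settles the case of prescribed intervention types (Thm. 2).

## Broader Impact

This work is theoretical. Explicit counterexamples may help analysts see why a collection of studies cannot support a proposed policy without further assumptions.

## References

[1] J. D. Correa and E. Bareinboim. General transportability of soft interventions: Completeness results. *NeurIPS*, 2020.

[2] J. Pearl and E. Bareinboim. Transportability of causal and statistical relations: A formal approach. *AAAI*, 2011.

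[3] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

[4] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[5] I. Shpitser and J. Pearl. Identification of conditional interventional distributions. *UAI*, 2006.

[6] Y. Huang and M. Valtorta. On the completeness of an identifiability algorithm for semi-Markovian models. *Annals of Mathematics and Artificial Intelligence*, 54(4):363–408, 2008.

[7] S. Lee, J. D. Correa and E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019. Errata: Technical Report R-46e, Columbia University, 2022.

[8] S. Lee, J. D. Correa and E. Bareinboim. General transportability – synthesizing observations and experiments from heterogeneous domains. *AAAI*, 2020.

[9] Y. Kivva, E. Mokhtarian, J. Etesami and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022. arXiv:2206.01081.

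[10] Y. Kivva, J. Etesami and N. Kiyavash. On identifiability of conditional causal effects. *UAI*, 2023. arXiv:2306.11755.

[11] J. Karvanen. Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242, 2026.

[12] D. Chaum. The dining cryptographers problem: Unconditional sender and recipient untraceability. *Journal of Cryptology*, 1:65–75, 1988.

# Appendix

## A Proofs for Section 2

**Proof of Lemma 1.** (a) Neither the event defining $Q[\mathbf C]$ nor the law of the exogenous variables in it changes.

(b) The events for $\mathbf B$ and $\mathbf C\setminus\mathbf B$ involve disjoint sets of independent variables.

(c) Fix the exogenous variables and all values outside $\mathbf C\setminus\mathbf B$. The equations of $\mathbf B$ do not involve $\mathbf c\setminus\mathbf b$. By acyclicity, the equations of $\mathbf C\setminus\mathbf B$ hold for exactly one $\mathbf c\setminus\mathbf b$.

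(d) By (b), each ratio is unchanged when both of its sets are intersected with $\mathbf B$. The product then telescopes. ∎

**Proof of Theorem 1(a).** In step 2, $\mathbf T$ avoids $\mathbf Z$, because intervened variables have no bidirected edges. So $\mathcal G_{\sigma_{\mathbf Z}}[\mathbf T]=\mathcal G[\mathbf T]$, and every C-factor computation in the algorithm is an instance of Lemma 1. It remains to check that (1) is the query.

By Lemma 1(c) and (b),

$$P^*(\mathbf d;\sigma_{\mathbf X})=Q^*[\mathbf A;\sigma_{\mathbf X}]\;Q^*[\mathbf D\setminus\mathbf A;\sigma_{\mathbf X}].$$

Every arrow of $\mathcal G_{\sigma_{\mathbf X}}$ between $\mathbf A$ and $\mathbf D\setminus\mathbf A$ starts in $\mathbf W$. So the first factor depends only on $\mathbf A\cup\mathbf W$, and the second only on $(\mathbf D\setminus\mathbf A)\cup\mathbf W$. Since $\mathbf Y\subseteq\mathbf A$, summing gives

$$P^*(\mathbf y,\mathbf w;\sigma_{\mathbf X})=g(\mathbf w)\sum_{\mathbf a\setminus(\mathbf y\cup\mathbf w)}Q^*[\mathbf A;\sigma_{\mathbf X}]$$

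for some function $g$, which cancels on conditioning. ∎

## B Proofs for Section 3

### B.1 Auxiliary lemmas

**Proof of Lemma 2.** If neither (i) nor (ii) holds, the experiment was tried and abandoned at some $\mathbf T$ with $\mathbf S\subsetneq\mathbf T\subseteq\mathbf V\setminus\mathbf Z$. The graph $\mathcal G[\mathbf T]$ has one C-component and consists of ancestors of $\mathbf S$ within it. So every vertex of $\mathbf T\setminus\mathbf S$ has a child there.

Suppose $\mathbf T$ avoids $\mathbf X$. Then $\mathcal G[\mathbf T]$ is a subgraph of $\mathcal G_{\sigma_{\mathbf X}}$, so $\mathbf T\subseteq\mathbf D$. Its bidirected edges survive in $\mathcal H$, so $\mathbf T\subseteq\mathbf A$. This contradicts the fact that $\mathbf S$ is a C-component of $\mathcal G_{\sigma_{\mathbf X}}[\mathbf A]$. ∎

**Proof of Lemma 3.** The linear map $r\mapsto(\sum_{e\ni V}r_e)_{V\in\mathbf C}$ sends the indicator of a path to the indicator of its two ends. By connectivity, its image is the set of all vectors with coordinate sum 0. Define

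$$(Lo)_V=o_V+\sum_{c(V')=V}o_{V'}.$$

By (2), $Lo$ is uniform on the vectors with coordinate sum $\sum_V n_V$. The map $L$ is a bijection, since $c$ has no cycles. The coordinates of $Lo$ add up to $\sum_{V\in\mathbf R}o_V$, since each non-root is counted twice. Hence $o$ is uniform on the solutions of $\sum_{V\in\mathbf R}o_V=\sum_V n_V$. This gives (a). It also gives (b), because the equation determines any one root and leaves the other coordinates free. ∎

### B.2 Proof of Theorem 1(b)

We check three claims about the families of Section 3.

**Claim 1** (Positivity). *$P^k(\mathbf v)>0$ for all $k$, $\theta$ and $\mathbf v$.*

*Proof.* The alarm bits appearing in $\mathbf v$ omit the roots, so they are independent and fair by Lemma 3(b). The edge bits appearing in $\mathbf v$ are further independent fair bits. Given all edge bits of all networks, each $b_V$ has its own independent nondegenerate bit as a summand. So every value of $(b_V)_{V\in\mathbf V}$ remains possible. ∎

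**Claim 2** (Agreement on the data). *For every available experiment and every policy used in it, $P^k(\mathbf V;\sigma_{\mathbf Z})$ does not depend on $\theta$.*

*Proof.* By Lemma 1(a) and (b), $P^k(\mathbf v;\sigma_{\mathbf Z})$ is the product of the policy's probabilities and $Q^k[\mathbf V\setminus\mathbf Z]=P^k(\mathbf v\setminus\mathbf z;do(\mathbf z))$. So it suffices to treat $do(\mathbf z)$.

Condition on the edge bits of the alarm networks. This fixes which vertices are jammed, independently of $\theta$. Choose $S\in\mathbf S$ according to the first case of Lemma 2 that applies:

- In case (i), take $S=S_k$.
- In case (ii), take $S\in\mathbf S\cap\mathbf Z$.
- In case (iii), take a jammed vertex. One exists: $\mathbf T$ avoids $\mathbf Z$, so its network runs undisturbed, and $\sum_{V\in\mathbf S}a^{\mathbf T}_V=1$ by Lemma 3(a).

Flip the message network's edge bits along a bidirected path in $\mathbf S$ from $S_0$ to $S$. These bits are hidden and fair, so the observed law is unchanged. The flips cancel at interior vertices, and add 1 to the equations of $b_{S_0}$ and $b_S$. (If $S=S_0$, the path is empty and the two additions cancel.)

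Starting from $\theta=0$, the addition at $S_0$ is the one that $\theta=1$ prescribes there. In case (i), so is the addition at $S$. In case (ii), the equation of $S$ is not used. In case (iii), the addition at $S$ is absorbed by the fair bit $\eta_S$. In each case we have obtained the law for $\theta=1$. ∎

**Claim 3** (Disagreement on the query). *Under $\sigma_{\mathbf X}$ in $\pi^*$, the event $\mathbf W=\mathbf 0$ that all bits of $\mathbf W$ vanish has positive probability, and the law of $\mathbf Y$ given this event depends on $\theta$.*

*Proof.* Let $J$ be the event that no vertex is jammed. Let $F$ be the event that all bits of $\mathbf W$ vanish, except possibly the bits $b_W$ with $W\in\mathbf W\cap\mathbf K$. Both events are determined by the alarm edge bits and the coins $b_V$, $V\notin\mathbf K$. Both hold when these bits are all 0, because the only nonzero alarm inputs were in $\mathbf X$ and the policy has removed them. So $P(J\cap F)>0$.

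Condition on all randomness except the message network's edge bits. Then $(b_V)_{V\in\mathbf K}$ is the output of a parity network with fixed inputs. Some root lies in $\mathbf Y$, hence outside $\mathbf W$. By Lemma 3(b), the bits $b_W$, $W\in\mathbf W\cap\mathbf K$, are uniform whatever values we conditioned on. Therefore $P(\mathbf W=\mathbf 0)>0$, and $(\eta_V)$ has the same law given $\mathbf W=\mathbf 0$ as given $F$.

Let $\beta=\sum_{Y\in\mathbf Y\cap\mathbf K}b_Y$, a function of $\mathbf Y$. On $\mathbf W=\mathbf 0$, Lemma 3(a) gives $\beta=\theta+\sum_{V\in\mathbf K\setminus\mathbf X}\eta_V$. Given the bits that determine $J$ and $F$, the signs $(-1)^{\eta_V}$ are independent, with mean 0 at jammed vertices and $1/3$ elsewhere. Hence

$$E\big[(-1)^\beta\mid\mathbf W=\mathbf 0\big]=(-1)^\theta\,3^{-|\mathbf K\setminus\mathbf X|}\,P(J\mid F).$$

This is positive for $\theta=0$ and negative for $\theta=1$. ∎

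The three claims prove part (b). Since $Q^k[\mathbf V\setminus\mathbf Z]\ge P^k(\mathbf v)>0$, the data are positive whenever the experiments use positive policies. So the query is not transportable, and with part (a) Theorem 1 follows. ∎

**Remark.** The particular target policy matters little. After denominators are cleared, the difference between the two values of the query is a polynomial in the policy's probability tables. By Claim 3 it is nonzero at one policy, for some $\mathbf y$. So the same two families disagree for almost every policy on these state spaces, including strictly positive ones.

## C Proofs for Section 4

**Proof of Theorem 2.** Under $\sigma_{\mathbf X}$, the value of $\mathbf W^+$ is a function of $\mathbf W$ specified by the policy alone. So conditioning on $\mathbf W$ is the same as conditioning on $\mathbf W^+$, and it makes $\mathbf Y\cap\mathbf W^+$ a known constant. We may therefore assume $\mathbf W=\mathbf W^+$ and $\mathbf Y\neq\emptyset$. If $\sigma$-TR succeeds, apply Theorem 1(a).

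If it fails, take the construction of Section 3. Its policy is deterministic except for the tosses of edge bits. Let $e$ be a message edge with tail $X\in\mathbf X_d$. Then $X\notin\mathbf W=\mathbf W^+$, so $X$ has an argument outside $\mathbf W$. Repeating this step and using acyclicity, we find a path

$$V_0\to V_1\to\dots\to V_m=X$$

in $\mathcal G_{\sigma_{\mathbf X}}$ that avoids $\mathbf W$, with $V_0\notin\mathbf X_d$ and $V_1,\dots,V_m\in\mathbf X_d$.

Give each of $V_0,\dots,V_{m-1}$ one more coordinate. In the unintervened mechanisms, these coordinates and $r_e$ are independent fair coins. Under $\sigma_{\mathbf X}$, only $V_0$ tosses its coordinate. Each later vertex copies it from its predecessor, and $X$ uses the copy as $r_e$. Do this separately for every such edge $e$.

The policy is now deterministic on $\mathbf X_d$. Claims 1 and 2 are unaffected by the extra independent coins. Under $\sigma_{\mathbf X}$, the original coordinates have the same joint law as before, and $\mathbf W$ has gained no coordinate. So Claim 3 holds as well. ∎
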